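# Pruning a Decision Tree Ensemble That Is Too Expensive to Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pruning of a decision tree ensemble with feature costs when features must be paid for during training too. Examples arrive one at a time. The learner runs a pruning of its choice, and sees only the label and the features that this pruning bought. We give a polynomial-time algorithm whose regret in error plus cost, over $N$ examples and against all prunings with $s$ splits, is $O(\sqrt{sN}\log N)$. The bound does not depend on the size, depth or cost of the unpruned ensemble. For $T$ trees and feature prices at most $\rho\le1$, we show that the minimax regret is $\min\{N,\sqrt{(\rho+1/T)sN}\}$ up to one logarithmic factor, and that revealing all features for free would not improve it. Paying for features does prevent adaptation to an unknown $s$, and we determine that trade-off for a single tree. The algorithm extends to a hard budget on total spending.

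## 1 Introduction

In web ranking and medical diagnosis, most of the cost of a prediction can lie in obtaining the features. A random forest may be accurate for such a task and still request far more features than the application can afford.

Nan, Wang and Saligrama (2016a,b) proposed to prune the trees jointly, so that a feature bought for one tree is reused by the others. They minimize the average error of the trees plus $\lambda$ times the feature cost, and they solve this integer program exactly through its linear relaxation.

To write down their program, one must know the path of every example through every *unpruned* tree. This is harmless if a fully measured, representative sample is at hand. When an existing ensemble is moved to a new population, however, it means running on new data the very model that was too expensive to run. We ask whether the optimal pruning can be learned from only the features bought by the prunings that one tries.

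We show that it can, at essentially the rate available with free features. Let $\rho=\min\{1,\lambda\max_kc_k\}$, where $c_k$ is the cost of feature $k$, and let $v=\rho+1/T$.

* For $s\ge T$, regret $O(\sqrt{vsN}\log N)$ is achievable on every ensemble and every sequence of examples. Moreover, $\lambda$ times the total spent never exceeds the accumulated error of the ensemble that uses no features (Theorem 4.3). Corollary 4.4 gives a hard-budget version.
* For $s\ge 3T$, regret $\Omega(\min\{N,\sqrt{vsN}\})$ is unavoidable, even if all features are revealed (Theorem 6.1). Without costs, the rate is thus governed by the size $s/T$ of an average tree. With shared costs, it is governed by the total size $s$.
* The size $s$ has to be chosen in advance. For a single tree, our algorithm's trade-off between the empty pruning and large prunings is optimal up to logarithms (Theorem 6.2).

The main new step is Lemma 4.2. It shows that every split the algorithm might try belongs to a pruning that is optimal for its current estimates. This bounds the cost of exploration without reference to the unpruned ensemble.

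## 2 Related Work

We know of no earlier regret bound for pruning an ensemble with shared feature costs.

Helmbold and Schapire (1997) and Takimoto, Maruoka and Vovk (2001) predict nearly as well as the best pruning of one tree. They see the whole path of each example for free, and their recursions use a loss that adds over leaves. Shared costs do not add over trees.

The objective of Nan et al. is submodular in the set of splits. Hazan and Kale (2012) minimize submodular losses online, and Lattimore (2024, Chapter 13) surveys the bandit case. Bounds of this kind grow polynomially with the ground set and linearly with the range of the loss. Here these are the size and the cost of the unpruned ensemble. Theorem 4.3 removes both dependences. Bounds for tree-shaped decision problems with trajectory feedback also grow with the size and depth of the whole tree (Kozuno et al., 2021; Zhang, 2026).

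Online learning with costly features was studied by Zolghadr et al. (2013) and, under a global budget, by Odeh, Huang and El Gamal (2026). Their general bounds are exponential in the number of features. Rahbar et al. (2023) build a tree online under a naive Bayes model, with regret that grows with the number of possible query outcomes. These works have other comparator classes and do not treat pruning.

We borrow several tools:

* threshold rounding and its subgradient (Lovász, 1983; Hazan and Kale, 2012);
* implicit exploration (Kocák et al., 2014; Neu, 2015);
* entropy regularization of occupancy variables (Zimin and Neu, 2013);
* the integral bound for one-sided feedback (Cesa-Bianchi et al., 2017);
* the be-the-leader inequality (Kalai and Vempala, 2005).

The budget reduction follows bandits with knapsacks (Immorlica et al., 2019; Castiglioni et al., 2022). Theorem 6.2 resembles the trade-offs of Lattimore (2015) and Marinov and Zimmert (2021). Its proof uses moment matching (Lepski et al., 1999; Cai and Low, 2011).

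## 3 Background and Notations

We are given finite binary trees $\mathcal T_1,\dots,\mathcal T_T$. An internal node $h$ tests a feature $k(h)\in[K]$, and feature $k$ costs $c_k\ge0$. Every node carries a fixed prediction, whose error on label $y$ is a known number $\mathrm{err}_h(y)\in[0,1]$.

A *pruning* $P$ is a set of internal nodes, called its *splits*, that contains all predecessors of each of its members. The empty pruning $\emptyset$ predicts at the roots and buys nothing. For a vector $q$ indexed by nodes, we use the following quantities.

$q_h\equiv$ the extent to which $h$ is split.

$r_h\equiv$ the value of $q$ at the parent of $h$, with $r_h=1$ at a root.

$z_h\equiv r_h-q_h$, the extent to which $h$ is a leaf.

Let $\mathcal Q$ be the polytope given by $0\le q_h\le r_h$, with $q_h=0$ at the original leaves. We identify prunings with the 0-1 points of $\mathcal Q$.

Let $V_i$ be the set of nodes on the $T$ root-to-leaf paths of example $i$ in the unpruned ensemble. Put $e_{h,i}=\mathrm{err}_h(y_i)/T$ for $h\in V_i$, and $e_{h,i}=0$ otherwise. For a pruning $P$ with variables $q,z$, define

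$$
\mathrm{err}_i(P)=\sum_h e_{h,i}z_h,\qquad 
\mathrm{cost}_i(P)=\sum_k c_k\max_{h\in V_i:\,k(h)=k}q_h ,
$$

where an empty maximum is $0$. The loss is $\ell_i(P)=\mathrm{err}_i(P)+\lambda\,\mathrm{cost}_i(P)$, with $\lambda>0$. Its average over $i$ is the objective of program (IP3) of Nan et al. (2016a).

**Protocol:** There are $N\ge2$ rounds. In round $i$ a hidden example is fixed, possibly depending on earlier rounds. The learner draws a pruning $P_i$, runs it, and observes the purchased features and the label. Its regret against a fixed pruning $P$ is

$$
\mathrm{Reg}(P)=\mathbb E\sum_{i=1}^N\big(\ell_i(P_i)-\ell_i(P)\big).
$$

Features with $\lambda c_k>1$ can be discarded. Indeed, remove from $P$ every node that tests such a feature, along with its descendants. Only examples that used such a feature are affected, and each saves more than $1$ in the cost term while losing at most $1$ in error. For fixed $\lambda$ we may therefore assume $\lambda c_k\le\rho=\min\{1,\lambda\max_kc_k\}$ for every tested feature.

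## 4 Pruning with Purchased Features

A first attempt is to give each tree its own independent learner. Consider $T\ge3$ identical stumps. Each lowers its error from $1/2$ to $0$ by testing the same feature, with $\lambda c_1=1/4$. It is optimal to keep all the splits, yet a tree that is charged the full price sees a benefit of only $1/(2T)$ and drops its split. Independent sampling is also wasteful. If each stump is kept with probability $1/2$, the feature is bought with probability $1-2^{-T}$, although $1/2$ would do.

We therefore let the trees share one random threshold, and charge each feature to the node most likely to request it.

**The algorithm:** For later use, we allow $\lambda$ to take a value $\lambda_i\ge 0$ that is fixed before round $i$. Let $\rho$ be any upper bound on all $\lambda_ic_k$. Given $\gamma\in(0,1]$, set

$$
v=\rho+\frac1T,\qquad \eta=\frac\gamma v,\qquad \delta=\frac\gamma N,\qquad \Lambda=\ln\Big(1+\frac1\delta\Big).
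$$

The function $\varphi(u)=(u+\delta)\ln(1+u/\delta)-u$ is strictly convex, with $\varphi(0)=0$ and $0\le\varphi'\le\Lambda$ on $[0,1]$. Define

$$
R(q)=\sum_h\big[\varphi(q_h)+\varphi(z_h)+(\Lambda+2)\,q_h\big].
$$

The last term is a penalty per split, as in cost-complexity pruning (Breiman et al., 1984). Start from $\hat L_0=0$. Round $i$ has four steps, in which we drop the index $i$ where it is clear.

1. Compute $q=q^i=\arg\min_{\mathcal Q}\,(\eta\hat L_{i-1}+R)$.
2. Draw $\theta$ uniformly from $(0,1]$ and run $P_i=\{h:q_h\ge\theta\}$.
3. Among the nodes of $V_i$ that test feature $k$, call the one with the largest $q_h$ the *payer* for $k$, breaking ties in a fixed order. Put $a_h=\lambda_ic_{k(h)}$ for payers and $a_h=0$ for all other nodes.
4. Set
$$
\hat a_{h}=\frac{a_h\mathbf 1[\theta\le q_h]}{q_h+\gamma},\qquad 
\hat e_{h}=\frac{e_h\mathbf 1[\theta\le r_h]}{r_h+\gamma}.
$$
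Define $\hat\ell_i(q')=\sum_h(\hat a_hq'_h+\hat e_hz'_h)$ and $\hat L_i=\hat L_{i-1}+\hat\ell_i$.

Note that $0\le\eta\hat a_h\le1$ and $0\le\eta\hat e_h\le1$. Write $\mathbb E_i$ for the expectation over $\theta$, given the past and example $i$.

**Lemma 4.1.** *The learner can compute $\hat\ell_i$ from its observations. For every pruning $P$,*

$$
\mathbb E_i\,\ell_i(P_i)=\sum_h(a_hq_h+e_hz_h),\qquad \mathbb E_i\,\hat\ell_i(P)\le\ell_i(P).
$$

**Proof.** A node $h\in V_i$ is reached exactly when $\theta\le r_h$, so every nonzero $\hat e_h$ is observed. Feature $k$ is bought exactly when $\theta\le q_h$ for its payer $h$. In that case the payer is reached and split, and the learner identifies it among the reached nodes. Otherwise $\hat a_h=0$.

Thus $k$ is bought with probability $q_h$, where $h$ is its payer. Any node $h$ is a leaf of $P_i$ with probability $z_h$. This proves the equality.

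For the inequality, note that $\mathbb E_i\hat a_h\le a_h$ and $\mathbb E_i\hat e_h\le e_h$. Each feature has at most one payer, and a pruning that contains this payer buys the feature. ∎

The bias and variance of the cost estimates will be controlled by $S_i=\sum_h\hat a_{h,i}$. In a single round, $\mathbb E_iS_i$ counts almost the full price of every feature bought with probability well above $\gamma$. The obvious bound for it is the price of the unpruned ensemble. The next lemma shows that its average over time is at most $1$.

**Lemma 4.2.** *Let $A_i=\{h:q^i_h>0\}$. The following hold on every run.*

*(a) Every node of $A_i$ was reached before round $i$. In each tree, at most $i-1$ nodes were reached before round $i$.*

*(b) $A_i$ is contained in a pruning $M_i$ that minimizes $\hat L_i$.*

*(c) For every $n\le N$, we have $(1+\gamma)\sum_{i\le n}S_i\le\sum_{i\le n}\mathrm{err}_i(\emptyset)\le n$.*

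**Proof.** Fix $h\in A_i$. Let $U$ consist of $h$ and its descendants in $A_i$. Let $\partial U$ be the set of children of nodes of $U$ that lie outside $U$. If $h$ is a leaf of a pruning, adding the splits $U$ lowers $\hat L_n$ by

$$
G_n=\sum_{j\le n}\Big(\hat e_{h,j}-\sum_{u\in U}\hat a_{u,j}-\sum_{u\in\partial U}\hat e_{u,j}\Big).
$$

Decrease $q^i$ by a small $\epsilon$ on all of $U$. Then $z_h$ rises by $\epsilon$, each $z_u$ with $u\in\partial U$ falls by $\epsilon$, and no other $z$ changes. The move is feasible, since $z_u=r_u>0$ on $\partial U$. Optimality of $q^i$ gives

$$
0\le \eta G_{i-1}+\varphi'(z_h)-\sum_{u\in\partial U}\varphi'(z_u)-\sum_{u\in U}\big(\varphi'(q_u)+\Lambda+2\big).
$$

Using $0\le\varphi'\le\Lambda$, we obtain

$$
\eta G_{i-1}\ge(\Lambda+2)|U|-\Lambda\ge2|U|. \tag{1}
$$

(a) By (1), $\hat e_{h,j}>0$ for some $j<i$, so $h$ was reached earlier. In any round, all nodes reached in a tree except the last are split, and so were reached before. Each round therefore adds at most one new node per tree.

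(b) At most one node of $\partial U$ lies in $V_i$. Hence

$$
\eta G_i\ge\eta G_{i-1}-|U|-1\ge0 .
$$

Let $M_i$ have the most splits among the prunings that minimize $\hat L_i$. If $A_i\not\subseteq M_i$, take a topmost $h\in A_i\setminus M_i$. It is a leaf of $M_i$. Adding its set $U$ enlarges $M_i$ without increasing $\hat L_i$, a contradiction.

(c) The estimates $\hat a_{h,i}$ vanish outside $A_i$, so (b) gives $S_i\le\hat\ell_i(M_i)$. Since $\hat L_{i-1}(M_{i-1})\le\hat L_{i-1}(M_i)$, we also have $\hat\ell_i(M_i)\le\hat L_i(M_i)-\hat L_{i-1}(M_{i-1})$, taking $M_0=\emptyset$. Summing yields

$$
\sum_{i\le n}S_i\le\hat L_n(M_n)\le\hat L_n(\emptyset)=\frac1{1+\gamma}\sum_{i\le n}\mathrm{err}_i(\emptyset).\qquad∎
$$

We can now prove the main result.

**Theorem 4.3.** *For every ensemble, every sequence of examples and every pruning $P$,*

$$
\mathrm{Reg}(P)\le(3\Lambda+2)\Big(\frac{v|P|}{\gamma}+\gamma N\Big). \tag{2}
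$$

*The same bound holds for the regret up to a random time $\tau\le N$, provided that the event $\{\tau\ge i\}$ is determined before round $i$. Moreover, on every run and for every $n\le N$,*

$$
\sum_{i\le n}\lambda_i\,\mathrm{cost}_i(P_i)\le\sum_{i\le n}\mathrm{err}_i(\emptyset). \tag{3}
$$

**Proof.** We have $\lambda_i\mathrm{cost}_i(P_i)=\sum_ha_h\mathbf 1[\theta\le q_h]\le(1+\gamma)S_i$, so (3) follows from Lemma 4.2(c). We prove (2) in three steps.

*Estimated regret.* Let $D$ denote Bregman divergence. For $u,u',b\ge0$,

$$
b(u-u')-D_\varphi(u',u)\le(u+\delta)(e^{-b}-1+b)\le\tfrac12(u+\delta)b^2, \tag{4}
$$

because the left side, as a function of $u'>-\delta$, is largest at $u'+\delta=(u+\delta)e^{-b}$. Put

$$
F_i=\eta\hat L_{i-1}+R,\qquad W_i=\sum_h\big[(q_h+\delta)\hat a_h^2+(z_h+\delta)\hat e_h^2\big].
$$

The divergence $D_R$ is the sum of $D_\varphi$ over the $q$ and $z$ coordinates. Optimality of $q^i$, followed by (4) in each coordinate, gives

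$$
F_{i+1}(q^{i+1})-F_i(q^i)\ge\eta\hat\ell_i(q^{i+1})+D_R(q^{i+1},q^i)\ge\eta\hat\ell_i(q^i)-\tfrac12\eta^2W_i .
$$

Each root contributes at least $\varphi(1-q_h)+\Lambda q_h\ge\varphi(1)$ to $R$, so $\min R\ge T\varphi(1)$. The pruning $P$ has $|P|+T$ leaves, and $\varphi(1)\le\Lambda$. Hence $R(P)-\min R\le(3\Lambda+2)|P|$. Summing the last display and using $F_{\tau+1}(q^{\tau+1})\le F_{\tau+1}(P)$, we get

$$
\sum_{i\le\tau}\big(\hat\ell_i(q^i)-\hat\ell_i(P)\big)\le\frac{(3\Lambda+2)|P|}\eta+\frac\eta2\sum_{i\le\tau}W_i. \tag{5}
$$

*Bias.* Along a root-to-leaf path, the intervals $(q_h,r_h]$ partition $(0,1]$. Therefore

$$
\sum_{h\text{ on the path}}\frac{z_h}{r_h+\gamma}\le\int_0^1\frac{du}{u+\gamma}\le\Lambda. \tag{6}
$$

By Lemma 4.1, (6) and $e_h\le1/T$,

$$
\mathbb E_i\big[\ell_i(P_i)-\hat\ell_i(q^i)\big]=\gamma\sum_h\frac{a_hq_h}{q_h+\gamma}+\gamma\sum_h\frac{e_hz_h}{r_h+\gamma}\le\gamma\,\mathbb E_iS_i+\gamma\Lambda. \tag{7}
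$$

*Variance.* Since $\delta\le\gamma$, we have $\sum_h(q_h+\delta)\hat a_h^2\le\rho S_i$. By Lemma 4.2(a), each path has at most $N$ nodes with $r_h>0$. Using (6) and $N\delta=\gamma$,

$$
\mathbb E_i\sum_h(z_h+\delta)\hat e_h^2\le\frac1{T^2}\sum_{h\in V_i:\,r_h>0}\frac{z_h+\delta}{r_h+\gamma}\le\frac{\Lambda+1}T .
$$

As $\eta\rho\le\gamma$ and $\eta/T\le\gamma$, it follows that

$$
\eta\,\mathbb E_iW_i\le\gamma\,(\mathbb E_iS_i+\Lambda+1). \tag{8}
$$

Multiply (7), (8) and the inequality of Lemma 4.1 by $\mathbf 1[\tau\ge i]$, take expectations, and combine them with (5). Lemma 4.2(c) gives $\sum_{i\le\tau}S_i\le N$, so the regret is at most

$$
\frac{(3\Lambda+2)v|P|}\gamma+\Big(\frac32\Lambda+2\Big)\gamma N. \tag{9}
$$

This implies (2). ∎

Suppose that $s\ge T$ and $vs\le N$, and take $\gamma=\sqrt{vs/N}$. Then $\Lambda\le\ln(1+N^{3/2})$, and every $P$ with $|P|\le s$ satisfies

$$
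\mathrm{Reg}(P)\le(6\Lambda+4)\sqrt{vsN}. \tag{10}
$$

If $vs>N$, always playing $\emptyset$ has regret at most $N$. Running the algorithm with $\rho=1$ gives $O(\sqrt{sN}\log N)$ for every $s\ge1$, whatever the trees and their costs.

**From a price to a budget:** Let the examples be i.i.d. and let $B>0$. Let $\mathrm{err}^*$ be the least expected error of a random pruning that has at most $s$ splits and expected cost at most $B$. This benchmark includes every deterministic pruning of that size that meets the budget.

**Corollary 4.4.** *Let $v=\max_kc_k/B+1/T$, $s\ge\max\{K,T\}$ and $N\ge vs$. There is a learner that spends at most $BN$ on every run and satisfies*

$$
\mathbb E\sum_{i\le N}\mathrm{err}_i(P_i)\le N\,\mathrm{err}^*+(6\Lambda+6)\sqrt{vsN}.
$$

**Proof.** Put $b_i=\mathrm{cost}_i(P_i)/B$ and $H=\sum_kc_k/B$. Then $b_i\le H$ and $H+1\le vs$. Let $Z=\sqrt{(H+1)N}$. Run the algorithm with $\gamma=\sqrt{vs/N}$ and $\lambda_i=\mu_i/B$. Here $\mu_1=0$, and $\mu_{i+1}$ is the projection of $\mu_i+(b_i-1)/Z$ onto $[0,1]$.

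Round $i$ is run only if $\sum_{j<i}b_j\le N-H$. Let $\tau$ be the last such round, and play $\emptyset$ afterwards. The budget is then respected.

Expanding $(\mu_{i+1}-\mu)^2$ and summing gives, for every $\mu\in[0,1]$,

$$
\sum_{i\le\tau}(\mu-\mu_i)(b_i-1)\le\frac Z2+\frac1{2Z}\sum_{i\le\tau}(b_i-1)^2\le Z .
$$

The last step uses $(b_i-1)^2\le Hb_i+1$. If $\tau<N$, then $\sum_{i\le\tau}b_i>N-H$ and we take $\mu=1$. Otherwise we take $\mu=0$. In both cases

$$
\sum_{i\le\tau}\mu_i(b_i-1)\ge N-\tau-H-Z .
$$

Example $i$ is independent of $\mu_i$ and $\{\tau\ge i\}$. Averaging the stopped form of (10) over the optimal random pruning therefore gives

$$
\mathbb E\sum_{i\le\tau}\big[\mathrm{err}_i(P_i)+\mu_i(b_i-1)\big]\le N\,\mathrm{err}^*+(6\Lambda+4)\sqrt{vsN}.
$$

The remaining rounds add at most $N-\tau$ to the error, and $H,Z\le\sqrt{vsN}$. ∎

In particular, output $P_i$ for a uniformly random $i$. On average over training and this choice, its test cost is at most $B$. Its test error is at most $\mathrm{err}^*+\varepsilon$ after $\tilde O(vs/\varepsilon^2)$ examples. Training thus obeys the same per-example budget as prediction.

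## 5 Parallel Online Pruning

Both $R$ and $\hat L_i$ are sums over trees, so Step 1 separates into $T$ convex programs. The trees need to communicate only when they buy features. After $\theta$ is broadcast, a tree that requests feature $k$ at node $h$ attaches $q_h$ as a bid, and at the end of the round the highest bidder is charged. These charges play the role of the multipliers in the Dantzig-Wolfe decomposition of Nan et al. (2016a), but no master program is solved.

**Complexity:** By Lemma 4.2(a), $q_h$ can be fixed to zero at every node not yet reached. Each tree's program thus has at most $N$ variables, however large the tree is.

Exact minimization is unnecessary. The objective is strongly convex, since $\varphi''\ge1/2$. For rational data, the ellipsoid method finds in polynomial time a feasible point within $\delta/3$ of $q$ in every coordinate. Subtract $\delta/3$, round down to a multiple of $\delta/3$, and clip at zero. This map is monotone, so the result $\tilde q$ lies in $\mathcal Q$, and $q_h-\delta\le\tilde q_h\le q_h$. Use $\tilde q$ in Steps 2–4.

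Lemma 4.2 and (5) still hold for the exact minimizers, because the estimates obey the same bounds and $\tilde q$ is supported in $A_i$. Lemma 4.1 and (7) hold for $\tilde q$. Two terms change.

* Since $q_h+\delta\le\tilde q_h+\gamma$ and $z_h+\delta\le\tilde z_h+2\delta$, the term $\Lambda+1$ in (8) becomes $\Lambda+2$.
* We must add $\mathbb E_i[\hat\ell_i(\tilde q)-\hat\ell_i(q)]\le\delta\,\mathbb E_i\sum_h\hat e_h\le\gamma$ per round.

Together they add $3\gamma N/2$ to (9). As $\Lambda>1$, the bound (2) is unchanged. Given access to individual nodes, the running time is polynomial in $N$, $T$ and the bit length of the numbers involved.

## 6 Lower Bounds

We first show that (10) is tight in all its parameters, up to the logarithm.

**Theorem 6.1.** *Let $s\ge3T$, $\rho\in[0,1]$ and $v=\rho+1/T$. There is an ensemble of $T$ trees, with at most $s$ splits in total and all $\lambda c_k\le\rho$, that has the following property. For every learner, even one shown all features after each round, some i.i.d. distribution and some pruning $P$ give*

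$$
\mathrm{Reg}(P)\ge\tfrac1{1152}\min\{N,\sqrt{vsN}\}.
$$

**Proof.** We use 0-1 error. Put

$$
L=\Big\lfloor\frac s{3T}\Big\rfloor,\qquad g=\max\Big\{1,\Big\lfloor\frac{\rho T}3\Big\rfloor\Big\},\qquad \varepsilon=\min\Big\{\frac12,\sqrt{\frac{Lg}{12N}}\Big\}.
$$

Then $L\ge s/(6T)$ and $g\ge vT/8$, so $\varepsilon\ge\frac1{24}\min\{1,\sqrt{vs/N}\}$. A free feature gives a uniformly random cell $j\in[L]$, which a tree can identify with $L-1$ splits. The distributions are indexed by a vector $\sigma$ of signs. Certain nodes, called *contested*, should be split exactly when their sign is $+1$.

*Case $\rho T<3$.* All features are free. Tree $t$ identifies $j$ and then has a contested node $h_{t,j}$, whose split sends the example to a leaf predicting $1$. All other nodes predict $0$. In cell $j$, the label is $1$ with probability $(1+\varepsilon\sigma_j)/2$.

There are $LT$ contested nodes, and each wrong decision adds $\varepsilon/(LT)$ to the expected loss. Bounding KL divergence by $\chi^2$ divergence shows that two distributions differing in one sign have divergence at most $6\varepsilon^2/L\le1/(2N)$.

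*Case $\rho T\ge3$.* Form $m=\lfloor T/(3g)\rfloor$ groups of $3g$ trees, so that $mg\ge T/6$. Any remaining tree is a single leaf. In each group, call $2g$ trees *anchors* and the other $g$ contested. Each group has its own paid feature, which equals the label and has $\lambda c_k=2g/T\le\rho$. Each tree has its own free binary flag.

Tree $t$ identifies $j$ and tests its flag. If the flag is on, it tests its group's paid feature at a node $h_{t,j}$, whose children predict the value found. All other nodes predict $0$. There are at most $3LT\le s$ splits.

The label is uniform and independent of $j$. If it is $1$, all flags are on. If it is $0$, each group independently turns on at most one flag. It chooses contested tree $t$ with probability $(1-\varepsilon\sigma_{t,j})/(2g)$, and never chooses an anchor.

Fix a group and a cell $j$. Suppose that a pruning contains $h_{t,j}$ for $a$ anchors and for a set $J$ of contested trees. Relative to $\emptyset$, these splits change the expected loss by

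$$
\frac1{2L}\Big[\frac{2g}T\mathbf 1[a+|J|>0]-\frac{a+|J|}T+\sum_{t\in J}\frac{1-\varepsilon\sigma_{t,j}}T\Big]
=\frac{2g\,\mathbf 1[a+|J|>0]-a-\varepsilon\sum_{t\in J}\sigma_{t,j}}{2LT}.
$$

The quantity $2g\,\mathbf 1[a+|J|>0]-a$ is nonnegative, and it vanishes when $a=2g$. So each wrong decision at a node $h_{t,j}$ of a contested tree costs at least $\varepsilon/(2LT)$ relative to the optimum. There are $mgL\ge LT/6$ such nodes.

Changing one sign matters only on an event of probability $1/(2L)$. On that event it moves mass $\varepsilon/g$ between two outcomes, whose probabilities are at least $1/(4g)$ and $1/4$. The KL divergence is therefore at most

$$
\frac1{2L}\Big(\frac\varepsilon g\Big)^2(4g+4)\le\frac{4\varepsilon^2}{Lg}\le\frac1{2N}.
$$

*Both cases.* We finish with Assouad's argument. By Pinsker's inequality, changing one sign moves the law of the history before any round by at most $1/2$ in total variation. For uniformly random $\sigma$, each contested node is thus decided wrongly with probability at least $1/4$ in each round. The average regret against the optimal pruning is at least $N\varepsilon/48$. ∎

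Bound (2) depends on a choice of $\gamma$. If we insist on $\mathrm{Reg}(\emptyset)\le A$, it gives only $\tilde O(sN/A)$ against prunings with $s$ splits. The next theorem shows that no algorithm avoids this.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Suppose that $s\ge C$ and $s\le A\le\sqrt{sN}/(C\ln^2s)$. Then there is a single tree with at most $s$ splits, all on one feature with $\lambda c_1\le1$, such that any learner with $\mathrm{Reg}(\emptyset)\le A$ for all i.i.d. distributions has*

$$
\mathrm{Reg}(P)\ge\frac{sN}{CA\ln^4s}
$$

*for some i.i.d. distribution and some pruning $P$.*

**Proof.** Put

$$
L=\lfloor s/2\rfloor,\quad d=\lceil\ln L\rceil,\quad \varepsilon=\frac L{320d^2A},\quad \Delta=\frac\varepsilon{32d^2},\quad M=\Big\lfloor\frac L{\varepsilon^2}\Big\rfloor .
$$

For large $C$, we have $\varepsilon\le1$ and $M\le N/2$.

The feature encodes a pair $(j,b)\in[L]\times\{0,1\}$. The tree identifies $j$ and then $b$. Its leaves predict $b$, and all other nodes predict $0$. The label $y$ and the cell $j$ are uniform and independent, and $b=y$ with probability $(1+\xi_j)/2$. The pruning $\emptyset$ has expected loss $1/2$. The best nonempty pruning has expected loss $1/2+\lambda c_1-\Gamma(\xi)$, where

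$$
\Gamma(\xi)=\frac1{2L}\sum_j\max\{\xi_j,0\}.
$$

*Two priors.* Draw the $\xi_j$ independently as $\varepsilon(X-d)/d$. Here $X$ is $\mathrm{Bin}(2d,1/2)$, conditioned to be even under one prior and odd under the other. The two expectations of a function $f(X)$ differ by

$$
2^{1-2d}\sum_{x=0}^{2d}(-1)^x\binom{2d}xf(x).
$$

The sum is a finite difference of order $2d$, so all moments of order below $2d$ agree. For $f(x)=\max\{x-d,0\}$, the second difference is the indicator of $x=d-1$. The displayed quantity then has absolute value $2^{1-2d}\binom{2d-2}{d-1}\ge1/(4d)$. So the two means of $\Gamma$ differ by at least $4\Delta$.

Set $\lambda c_1$ to the midpoint of these means. Call the priors *low* and *high* according to their means. Call $\xi$ *typical* if $\Gamma(\xi)$ is within $\Delta$ of its mean. By Chebyshev's inequality, this fails with probability at most $256d^4/L\le1/10$.

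*The first $M$ purchases reveal little.* A purchase reveals $j$ and a sign recording whether $b=y$. This pair is independent of $y$. We may therefore draw the pairs from a list prepared in advance, independently of all labels.

Condition on the cells of the first $M$ pairs, and let $n_j$ of them lie in cell $j$. The signs $\omega_1,\dots,\omega_{n_j}$ in that cell have density

$$
\sum_{I\subseteq[n_j]}\mathbb E\big[\xi_j^{|I|}\big]\prod_{l\in I}\omega_l
$$

with respect to the uniform law. By Parseval's identity, their total variation distance under the two priors is at most $\big(\sum_{k\ge2d}\binom{n_j}k\varepsilon^{2k}\big)^{1/2}$. Also $\mathbb E\binom{n_j}k\le(M/L)^k/k!\le\varepsilon^{-2k}/k!$. Sum over the independent cells and apply Jensen's inequality. The first $M$ pairs then have total variation distance at most $L\sqrt{2/(2d)!}\le1/10$.

*Counting purchases.* Let $n$ be the number of rounds with $P_i\ne\emptyset$. For a typical $\xi$ under the low prior, each such round loses at least $\Delta$ against $\emptyset$ in expectation. Hence $\mathbb En\le A/\Delta$, and Markov's inequality gives

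$$
\Pr\nolimits_{\rm low}(n>M)\le\frac1{10}+\frac{A\varepsilon^2}{\Delta L}=\frac15 .
$$

The event $\{n>M\}$ depends only on the labels, the learner's coins and the first $M$ pairs. Its probability under the high prior is thus at most $3/10$.

Under the high prior, with probability at least $1/2$, the vector $\xi$ is typical and $n\le N/2$. For such $\xi$, the pruning $\emptyset$ is worse than the optimum by at least $\Delta$. No pruning is better than the optimum, so the average regret is at least

$$
\frac{\Delta N}4=\frac{LN}{40960\,d^4A}.\qquad∎
$$

This obstruction comes from the feedback. If the feature were revealed after each round, one could treat the prunings of this tree as experts, with prior proportional to $2^{-2|P|-1}$. For bounded losses, Orabona and Pál (2016) obtain regret $O\big(\sqrt{N(1+\ln(1/\pi))}\big)$ against every expert of prior mass $\pi$. This is $O(\sqrt{(|P|+1)N})$ for all $P$ at once. With purchased features and $s\le\sqrt N$, regret $O(\sqrt N)$ against $\emptyset$ forces regret $\tilde\Omega(s\sqrt N)$ against $s$ splits.

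## 7 Conclusion

An ensemble can be pruned for feature cost without first running it in full. A shared threshold and a highest-bidder charge separate the problem by trees, and a penalty per split keeps exploration inside a pruning that the estimates already justify. For a given target size, the regret is within a logarithmic factor of the best possible with fully observed features. For an unknown size, paying for features imposes a real trade-off. Our guarantees concern the average-error objective of Nan et al., and we make no claim about regret for the majority vote. We leave open whether the logarithm in (10) is needed.
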